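# Time-Space Tradeoffs for Nearest Neighbor Updating in Agglomerative Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several algorithms for agglomerative clustering keep a nearest neighbor of every cluster at every iteration. Day and Edelsbrunner (1984) show that, for centroid methods in a space of fixed dimension, this takes $O(n^2)$ time and linear space. We prove that the two bounds cannot hold together in unrestricted dimension if the data are accessible only through dissimilarities. Any algorithm, deterministic or randomized, that reports the nearest neighbors iteration by iteration using $O(n)$ words of $O(\log n)$ bits must evaluate $\Omega(n^2\log n/\log\log n)$ dissimilarities. The bound holds for seven standard methods, even if the dissimilarities are squared Euclidean distances and the hierarchy is known in advance. The hierarchy alone is known to need only $O(n^2)$ evaluations in linear space.

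We also determine the whole tradeoff. Let $S\ge cn\log n$ bits be available, for a suitable constant $c$, and let reports be required until some iteration deprives more than $\alpha$ clusters of a nearest neighbor. For the same seven methods, the optimal number of evaluations is $\Theta(n^2(1+\log\alpha/\log(S/n)))$. Thus the factor $\alpha$ in Day and Edelsbrunner's analysis can be reduced exponentially, but it cannot be removed.

**Keywords:** Algorithm complexity; Lower bound; Nearest neighbor; SAHN clustering method; Time-space tradeoff.

## 1. Introduction

A sequential, agglomerative, hierarchical, nonoverlapping (SAHN) clustering method produces from $n$ objects a *hierarchy* of partitions $\Pi_0,\dots,\Pi_{n-1}$. The partition $\Pi_0$ consists of singletons. Iteration $t$ obtains $\Pi_t$ from $\Pi_{t-1}$ by replacing a closest pair of clusters $i,j$ with their union $h$. Ties are resolved by a fixed rule that depends only on the current clusters and dissimilarities. In the *combinatorial* methods of Lance and Williams (1967), the new dissimilarities are

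$$d(h,x)=a_i\,d(i,x)+a_j\,d(j,x)+\beta\,d(i,j)+\gamma\,|d(i,x)-d(j,x)|. \tag{1}$$

Day and Edelsbrunner (1984, Table 2) list eight such methods. One is single linkage. We call the other seven the *standard* methods: complete linkage, group average, weighted average, unweighted centroid, weighted centroid, minimum variance, and flexible with any fixed $\beta<1$.

Anderberg (1973) finds closest pairs by maintaining a tuple $P$ that names a nearest neighbor of every cluster. Say that an iteration *displaces* each cluster, other than $i$ and $j$, that has $i$ or $j$ as a nearest neighbor. Displaced clusters are the expensive ones to update, and Day and Edelsbrunner give two remedies. With a priority queue for each cluster, all nearest neighbors are maintained in $O(n^2\log n)$ time and $O(n^2)$ space. Alternatively, if no iteration displaces more than $\alpha$ clusters, plain searching takes $O(\alpha n^2)$ dissimilarity evaluations and $O(n)$ space. A packing argument gives $\alpha\le 2(3^k-2)$ for centroid methods in a $k$-dimensional normed space. We ask how much of the factor $\alpha$ is necessary, and how much space it takes to avoid it.

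To make the question precise, let an *evaluation* return $d(x,y)$ for any two clusters that belong to a common partition of the hierarchy. Reading an entry of the input matrix is a special case. An *updating algorithm* is given the hierarchy free of charge and has no other access to the data except by evaluations. It issues write-only *reports* $0,1,\dots,n-2$ in this order, where report $t$ names a nearest neighbor of every cluster of $\Pi_t$. Any clustering algorithm that works by evaluations and keeps $P$ current is an updating algorithm.

The algorithm has *space* $S$ if it retains at most $S$ bits on completing each report. Scratch storage between reports is not counted, which only strengthens our lower bound; our algorithm needs scratch storage for $O(n)$ indices and dissimilarities. *Linear space* means $S=O(n\log n)$. The *$\alpha$-prefix* of a run consists of the reports $t$ such that none of the first $t$ iterations displaces more than $\alpha$ clusters. For $\alpha=n$ it is the whole run. Logarithms are binary. Throughout, $\alpha$ is an integer, and

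$$2\le\alpha\le n,\qquad s=S/n\ge\log n,\qquad F(n,\alpha,S)=n^2\left(1+\frac{\log\alpha}{\log s}\right).$$

Faster clustering algorithms have been obtained by giving up the tuple $P$. Nearest neighbor chains (Murtagh 1983) keep only some of its entries, and Müllner (2011) lets entries become out of date. Eppstein (2000) maintains only a closest pair, and clusters in $O(n^2)$ time and space or in $O(n^2\log^2 n)$ time and linear space. Chan (2020) maintains a closest pair in linear space with $O(n)$ amortized time and evaluations per update. Hence the hierarchy that we supply free can be computed with $O(n^2)$ evaluations in linear space. These results leave open whether giving up $P$ is necessary. We know of no earlier lower bound for maintaining it beyond the obvious $\Omega(n^2)$.

The closest results of another kind concern extrema of a read-only array. Brodal, Davoodi and Rao (2012) show that a range minimum query needs $\Omega(\tau)$ probes when an index of $n/\tau$ bits is available. Beame, Clifford and Machmouchi (2013) prove time-space lower bounds for several sliding window statistics, but for extrema they give an algorithm with $O(n\log n)$ time and $O(\log n)$ bits. Rohatgi (2018) proves space lower bounds for sliding window minima when the array is read in sequential passes. Aryanfard et al. (2026) obtain tradeoffs for dynamic connectivity in a model where, as in ours, the input may be reread.

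Our lower bound combines the enumeration of memory states of Borodin and Cook (1982) with the device, taken from Pătraşcu and Demaine (2006), of charging each probe to one node of a tree over time. Its main ingredient is an input distribution that is hard on all levels of the tree at once. Our algorithm uses recursive checkpointing (Griewank 1992) and is related to the compressed stacks of Barba et al. (2015).

In section 2 we deliver the $\alpha$-prefix with $O(F(n,\alpha,S))$ evaluations in space $O(S)$. In section 3 we prove a lower bound for reporting the suffix maxima of a matrix. In section 4 we embed that problem in every standard method and obtain our main result: $\Omega(F(n,\alpha,S))$ evaluations are necessary.

## 2. A Nearest Neighbor Updating Algorithm

The *life* of a cluster $y$ is the interval $[\mathrm{first}(y),\mathrm{last}(y)]$ of times $t$ with $y\in\Pi_t$. We ignore the final cluster, so all lives end before time $n-1$. The *events* of $y$ are the time $\mathrm{last}(y)$ and, if it is positive, the time $\mathrm{first}(y)$. At most two lives end at any time, and at most three events occur at any time.

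Fix a cluster $x$. Order all clusters by their dissimilarity from $x$, breaking ties by name. Here $x$ itself, and clusters whose lives miss that of $x$, count as infinitely far and need no evaluation. For an interval $I$, let $\theta(I)$ be the nearest cluster whose life contains $I$. If there is none, $\theta(I)$ is a dummy that is farther than every cluster.

Let $b=\lceil n/\alpha\rceil$, let $B\ge2$ be an integer, and put $b_\ell=bB^\ell$. Let $L$ be the least integer with $b_L\ge n$, so that $L\le\lceil\log\alpha/\log B\rceil$. The *blocks of level* $\ell$ are obtained by cutting $[0,n-1]$ into consecutive intervals of length $b_\ell$, the last possibly shorter. The blocks of levels $0,\dots,L$ form a tree in which each has at most $B$ children. For $\ell<L$, a cost of $O(b_\ell)$ for each block of level $\ell$ adds up to $O(n)$.

Our task is to *deliver* $\theta(I)$ for the blocks $I$ of level 0, from left to right, while retaining few bits between deliveries. The value of $\theta$ at the root is the dummy.

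**Lemma 2.1** *The values can be delivered with $O(nL)$ evaluations, retaining $O(BL\log\alpha+\log n)$ bits.*

*Proof.* Traverse the tree in depth-first order. On entering a block $J$ we know $\theta(J)$. For each child $I$, the cluster $\theta(I)$ either equals $\theta(J)$ or has an event in $J$. Hence $O(|J|)$ evaluations determine $\theta(I)$ for all the children.

Record each $\theta(I)$ by the block of level 0 in which its life ends, or by a flag if it is the dummy. There are at most $\alpha$ such blocks, so a record has $O(\log\alpha)$ bits. At most $BL$ records are held at a time. When $I$ is reached, recover $\theta(I)$ as the nearest of the at most $2b$ clusters whose lives contain $I$ and end in the recorded block. ●

When space is too scarce for $B$ records per level, we use the procedure of Table 1. Let $J=[v,v']$ be a block of level $\ell+1$. It is visited with a *cutoff* $g\le v$ that satisfies

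(C) every cluster $y$ with $\mathrm{first}(y)\le g$ and $\mathrm{last}(y)\in J$ is farther than $\theta(J)$.

At the root $g=-1$. Call $y$ *inner* if $v<\mathrm{first}(y)$ and $\mathrm{last}(y)<v'$, and put

$$Z=\{y:\ g<\mathrm{first}(y)\le v\le\mathrm{last}(y)<v'\}.$$

For a child $I$, let $Z_I$ consist of the members of $Z$ whose lives end in $I$. Call $I$ *shaded* if $Z_I$ is nonempty and, for some later child $I'$, a member of $Z_{I'}$ is nearer than all members of $Z_I$. Call $J$ *heavy* if the sets $Z_I$ of its shaded children together have at least $b_\ell$ members, and *light* otherwise.

**TABLE 1**
Procedure VISIT$(J,g)$ for a Block $J=[v,v']$ of Level $\ell+1$

| | Algorithm | Evaluations |
|---|---|---|
| 1. | Set $\varphi=\theta(J)$. Examine $Z$ and record whether $J$ is heavy. | $O(v'-v+1)$ |
| | **for** each child $I=[u,u']$, from left to right, **do** steps 2–6 | |
| 2. | Update $\varphi$ to $\theta([u,v'])$ by examining the clusters created since the start of the preceding child, if there is one. | $O(b_\ell)$ |
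| 3. | Find the nearest inner cluster whose life contains $I$. | see text |
| 4. | Find the nearest member of $Z$ whose life contains $I$. If $J$ is light, examine only the $3b_\ell+2$ such members whose lives end first. If $J$ is heavy, examine all of $Z$ and decide whether $I$ is shaded. | $O(b_\ell)$ if light, $O(Bb_\ell)$ if heavy |
| 5. | Let $\theta(I)$ be the nearest of the results of steps 2–4. | $O(1)$ |
| 6. | If $\ell=0$, deliver $\theta(I)$. Otherwise call VISIT$(I,v)$ if $J$ is heavy and $I$ is shaded, and VISIT$(I,g)$ if not. | |

NOTE: The value $\theta(J)$ is known on entry.

**Lemma 2.2** *The values can be delivered with $O(n(L+B^2))$ evaluations, retaining $O(L\log B+\log n)$ bits.*

*Proof.* We first show that Table 1 is correct. A cluster whose life contains $I$ either lives throughout $[u,v']$, or is inner, or lies in $Z$, or is farther than $\theta(J)$ by (C). So step 5 is correct if step 4 is.

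Suppose that $J$ is light, and let $y$ be the cluster sought in step 4. If $\mathrm{last}(y)=u'$, then $y$ is one of the first two examined. Otherwise $y\in Z_{I'}$ for a later child $I'$. Every child strictly between $I$ and $I'$ with a nonempty set is shaded, since $y$ is nearer than all members of that set. These sets therefore have fewer than $b_\ell$ members in all. As $|Z_{I'}|\le2b_\ell$, the cluster $y$ is examined.

Condition (C) passes from $J$ to $I$ with the same $g$, because $\theta(I)$ is at least as near as $\theta(J)$. If $I$ is shaded, raising the cutoff to $v$ adds only the members of $Z_I$ to the clusters covered by (C). They are farther than a cluster whose life contains $I$, so (C) again holds.

We next count evaluations. Step 3 examines a given cluster in at most one block $J$. Indeed, its life lies strictly inside $J$, so it contains no child of a higher block containing $J$. Step 3 therefore costs $O(Bn)$ in all.

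In a heavy block, step 4 costs $O(B^2b_\ell)$ over all the children. We pay for this by charging $O(B^2)$ to each member of $Z_I$ for each shaded child $I$. A cluster $y$ charged in $J$ is never charged in a descendant of $J$, since in every descendant containing $\mathrm{last}(y)$ the cutoff is at least $v\ge\mathrm{first}(y)$. Each cluster is thus charged at most once, and the charges total $O(B^2n)$. Everything else costs $O(n)$ per level.

It remains to store the recursion. The current time determines the active blocks $J_L\supseteq J_{L-1}\supseteq\cdots$. Two bits per level record which blocks are heavy and where the cutoff was raised. Let $\varphi_\ell=\theta(A_\ell)$ be the value of $\varphi$ in $J_\ell$, where $A_\ell$ is the interval $[u,v']$ of step 2. At level 0 put $A_0=J_0$. Then $\varphi_L$ is the dummy, and

$$A_\ell\subseteq J_\ell\subseteq A_{\ell+1}\subseteq J_{\ell+1}.$$

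Call an active level $\ell<L$ *fresh* if $\varphi_\ell\ne\varphi_{\ell+1}$, and keep one bit per level to say so. If $\ell$ is fresh, the life of $\varphi_\ell$ contains $A_\ell$ but not $A_{\ell+1}$. Hence $\varphi_\ell$ has an event in $J_{\ell+1}$.

We store in full only the value at the lowest active level. If $\ell>\ell'$ are consecutive fresh levels, we represent $\varphi_\ell$ by a block of level $\ell'$, inside $J_{\ell+1}$, that contains one of its events. This takes $(\ell+1-\ell')\lceil\log B\rceil$ bits, and these amounts sum to at most $2L\lceil\log B\rceil$.

Only the value at the lowest active level changes, and within a block it only becomes nearer. When that level becomes fresh, the preceding value is at hand and can be abbreviated as described. When a block of fresh level $\ell'$ is finished, we restore $\varphi_{\ell'+1}$. It is the dummy if no higher level is fresh. Otherwise it equals $\varphi_\ell$ for the next fresh level $\ell$, and so it is the nearest cluster that has an event in the stored block and whose life contains $A_\ell$. Finding it takes at most $3b_{\ell'}$ evaluations, which adds $O(n)$ per level. ●

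**Theorem 2.3** *For every SAHN method, a deterministic updating algorithm with space $O(S)$ delivers the $\alpha$-prefix with $O(F(n,\alpha,S))$ evaluations.*

*Proof.* If $s\ge\log^3\alpha$, use Lemma 2.1 with $B=\lceil s^{1/3}\rceil$. Then $BL\log\alpha=O(s)$.

Otherwise use Lemma 2.2 with $B=\lceil(\log\alpha)^{1/3}\rceil\ge s^{1/9}$. Then $L\log B=O(\log n)$. Also $B^2=O(\log\alpha/\log s)$, because $\log s<3\log\log\alpha$.

In both cases one cluster $x$ needs $O(s)$ bits and $O(n(1+\log\alpha/\log s))$ evaluations. Run the procedure for all $2n-2$ clusters in step with the reports, so that each knows $\theta(I)$ for the current block $I$ of level 0.

At any time in $I$, the nearest neighbor of $x$ either equals $\theta(I)$ or has an event in $I$. It can therefore be found with $O(b)$ evaluations. We make this search when $x$ first appears and whenever $P_x$ is agglomerated. In other iterations we only compare $P_x$ with the new cluster. Over the $\alpha$-prefix these operations take $O(\alpha nb+n^2)=O(n^2)$ evaluations. ●

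Theorem 2.3 counts evaluations and not bookkeeping. It is of most use for the centroid and minimum variance methods, where an evaluation takes $O(k)$ time once the centroids are stored.

## 3. Suffix Maxima in Bounded Space

This section establishes the lower bound that section 4 transfers to clustering.

Let $w$ be a matrix with $M$ rows, with columns $0,\dots,N-1$, and with *weights* $w(r,p)\in\{0,\dots,N\}$. A *program* reads $w$ by *probing* cells $(r,p)$, and issues reports $0,\dots,N-1$ in order. Report $t$ must name, for each row with a positive weight in some column $p\ge t$, a cell of largest weight among those columns. It names nothing for the other rows. Space is measured as in section 1. Thus the behavior of a deterministic program after report $t$ depends only on $t$, on one of $2^S$ memory states, and on the weights it probes afterwards.

**Proposition 3.1** *(Chernoff bounds; see Hoeffding 1963). Let $X$ be a sum of independent random variables with values in $[0,1]$, and let $\mu$ be its mean. Then $\Pr(X\le\mu/2)\le e^{-\mu/8}$, and $\Pr(X\ge K)\le2^{-K}$ whenever $K\ge6\mu$.*

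Let $n$ be sufficiently large. In this section we choose the parameters of the blocks afresh:

$$B=\lceil s^3\rceil+1,\qquad L=\lfloor\log_B\sqrt\alpha\rfloor,\qquad b=\lfloor n/(3B^L)\rfloor,\qquad N=bB^L,\qquad M=n-2N.$$

Since $B^L\le\sqrt n$, we have $n/6\le N\le n/3\le M$. Blocks of level $\ell$ are consecutive intervals of length $b_\ell=bB^\ell$ that partition $[0,N-1]$. A block is regarded both as a set of columns and as a set of times.

Until Theorem 3.4, assume that $L\ge1$. Then $\sqrt\alpha\ge B\ge\log^3n$. Put

$$\varepsilon=\frac1{2L},\qquad K=\frac{M(B-1)\varepsilon}{4}.$$

Since $L\le\log n\le s$, we have $K\ge Ss/24\ge2S$.

The random matrix is defined as follows. Independently of all other cells, each cell receives the *label* $\ell$ with probability $\varepsilon/b_\ell$, for $0\le\ell<L$, and otherwise remains unlabeled. These probabilities sum to at most $1/b$. An unlabeled cell has weight 0. A cell $(r,p)$ with label $\ell$ has weight $N-u$, where $u$ is the start of the block of level $\ell$ containing $p$.

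A cell with label $\ell$ will typically have to be reported about $b_\ell$ steps before its column is reached. Labels are sparse enough that different levels seldom hide one another, yet too numerous to be remembered.

Let $J$ be a block of level $\ell+1$, and let $I$ be a child of $J$ other than the first, with start $u$. Call the pair $(r,I)$ *exposed* if both of the following hold:

(E1) row $r$ has a cell with label $\ell$ in $I$;

(E2) for no $j\ne\ell$ does row $r$ have a cell with label $j$ in the block of level $j$ containing $u$.

A cell in a column $p\ge u$ has weight at least $N-u$ exactly when it has a label $j$ and its block of level $j$ contains $u$. Hence *if $(r,I)$ is exposed, a correct report $u$ names a cell of row $r$ that lies in $I$ and has label $\ell$.*

**Lemma 3.2** *With probability $1-o(1)$,*

(i) *every column has at most $36\sqrt\alpha\le\alpha$ labeled cells;*

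(ii) *for every block $J$ of positive level, at least $K$ pairs $(r,I)$ with $I$ a child of $J$ are exposed.*

*Proof.* The expected number of labeled cells in a column is at most $n/b\le6B^L\le6\sqrt\alpha$. By Proposition 3.1, (i) fails with probability at most $n2^{-36\sqrt\alpha}=o(1)$.

For (ii), fix $r$ and $I$. Let $H_j$ be the event that row $r$ has a cell with label $j$ in the block of level $j$ containing $u$. Then $\Pr(H_\ell)\ge1-e^{-\varepsilon}\ge\varepsilon-\varepsilon^2/2$. For $j\ne\ell$, summing over pairs of distinct cells gives $\Pr(H_\ell\cap H_j)\le\varepsilon^2$. So $(r,I)$ is exposed with probability at least $\varepsilon-L\varepsilon^2=\varepsilon/2$.

The rows are independent. The number of exposed pairs for $J$, divided by $B-1$, is therefore a sum of $M$ independent variables in $[0,1]$, and its mean is at least $M\varepsilon/2$. There are at most $n$ blocks $J$, so (ii) fails with probability at most $ne^{-M\varepsilon/16}=o(1)$. ●

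Now fix a deterministic program with space $S$. Let $J$ be a block of level $\ell+1$ with start $v$. Let $(r,p)$ be a cell whose column lies in a child of $J$ with start $u>v$. Say that the cell is *anticipated in $J$* if the program probes it or names it after completing report $v$ and no later than the completion of report $u$. List these cells in the order in which they are first probed or named after report $v$, and put

$$Q_\ell=\lfloor M(B-1)b_\ell/24\rfloor.$$

**Lemma 3.3** *With probability $1-o(1)$, for every $\ell<L$ and every block $J$ of level $\ell+1$, fewer than $K$ of the first $Q_\ell$ cells anticipated in $J$ have label $\ell$.*

*Proof.* Fix $J$ and an arbitrary memory state. Start the program in this state just after report $v$ and run it on the random matrix, whether or not the true computation would reach that state.

Reveal the label of a cell when this run first probes or names it. The next cell to be revealed is determined by the labels already revealed. So is the question whether that cell is anticipated in $J$, because if its first occurrence comes after report $u$, then so do all later ones. Conditionally on everything revealed before it, each new anticipated cell therefore has label $\ell$ with probability $\varepsilon/b_\ell$.

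It follows that the number of labels $\ell$ among the first $Q_\ell$ anticipated cells (or among all of them, if there are fewer) is stochastically dominated by a binomial variable with mean $Q_\ell\varepsilon/b_\ell\le K/6$. By Proposition 3.1, this number reaches $K$ with probability at most $2^{-K}\le2^{-2S}$.

The probability that this happens for some block and some state is at most $n2^S2^{-2S}=o(1)$. After report $v$, the true computation coincides with one of the runs considered. ●

**Theorem 3.4** *There is an absolute constant $c_0>0$ with the following property. For all sufficiently large $n$, and all $\alpha$ and $S$ as in section 1, there is a distribution on $M\times N$ matrices such that, for every deterministic program with space $S$, the following hold together with probability at least $1/2$:*

(i) *every column has at most $\alpha$ positive weights;*

(ii) *the program issues an incorrect report or makes at least $c_0F(n,\alpha,S)$ probes.*

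*Proof.* Suppose first that $L\ge1$, so that $L=\Omega(1+\log\alpha/\log s)$. Take the distribution above. Consider a matrix that satisfies the conclusions of Lemmas 3.2 and 3.3, and hence (i), and suppose that all reports are correct.

Let $J$ have level $\ell+1$. Each exposed pair for $J$ forces the program to name a different cell with label $\ell$, and this cell is anticipated in $J$. So at least $K$ anticipated cells have label $\ell$. By Lemma 3.3, more than $Q_\ell$ cells are anticipated in $J$. Their number is therefore at least

$$M(B-1)b_\ell/24\ \ge\ M|J|/48.$$

Summing over the blocks of one level gives at least $MN/48$ anticipated cells. At most $36n^{3/2}$ of them are labeled. Correct reports name only labeled cells, so each of the others is anticipated by means of a probe.

No probe is counted for two blocks. Indeed, a probe of $(r,p)$ made between the completions of reports $t$ and $t+1$ is counted for $J$ only if $t$ and $p$ lie in different children of $J$, and this determines $J$. The total number of probes is thus at least

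$$L\,(MN/48-36n^{3/2})=\Omega(Ln^2).$$

Suppose now that $L=0$. Then $\alpha<B^2$ and $F(n,\alpha,S)=O(n^2)$. Give weight 1 to one uniformly chosen cell and weight 0 to all others, so that (i) holds. Follow the program on the zero matrix until it completes report 0 or has made $\lceil MN/4\rceil$ probes. By then it has probed or named at most $MN/2$ cells. With probability at least $1/2$ the chosen cell is not among them. In that case the program behaves as on the zero matrix, so it errs or makes at least $MN/4$ probes. ●

## 4. A Lower Bound for SAHN Clustering Methods

We now construct a clustering problem whose first $N$ iterations discard the columns of $w$ one at a time. There are $n=M+2N$ objects: an *observer* $r$ for each row, and a *target* $c_p$ and a *partner* $c'_p$ for each column. Only singletons will be agglomerated in these iterations, so (1) applies with $a_i=a_j=a$ and the values in Table 2.

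**TABLE 2**
Parameters for Agglomerating Two Singletons

| Clustering Method | $a$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| Complete linkage | $1/2$ | $0$ | $1/2$ |
| Group average, weighted average | $1/2$ | $0$ | $0$ |
| Unweighted centroid, weighted centroid | $1/2$ | $-1/4$ | $0$ |
| Minimum variance | $(1+n_x)/(2+n_x)$ | $-n_x/(2+n_x)$ | $0$ |
| Flexible | $(1-\beta)/2$ | $\beta<1$ | $0$ |

NOTE: $n_x$ is the size of the third cluster $x$. Always $a>0$ and $a\ge\gamma\ge0$. Except for the centroid methods, $2a+\beta=1$.

Let $\eta=n^{-3}$ and $\lambda=(a-\gamma)/(a+\gamma)$. Thus $\lambda=0$ for complete linkage and $\lambda=1$ otherwise. For observers $r\ne r'$ and columns $p\ne q$, define the matrix $D(w)$ by

$$\begin{aligned}
d(r,r')&=1-\eta/2, & d(c_p,c_q)&=1,\\
d(r,c_p)&=1-\eta\,w(r,p), & d(c_p,c'_q)&=2,\\
d(r,c'_p)&=2-\eta\,(N+1-\lambda w(r,p)),\qquad & d(c'_p,c'_q)&=3,\\
d(c_p,c'_p)&=1-\eta\,(2N-p).
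\end{aligned}$$

**Lemma 4.1** *Fix a standard method and let $n$ be sufficiently large. For every $w$:*

(i) *$D(w)$ is the matrix of squared Euclidean distances of $n$ points in $R^{n-1}$.*

(ii) *For $0\le t<N$, iteration $t+1$ agglomerates $c_t$ and $c'_t$.*

(iii) *The hierarchy does not depend on $w$. Neither does the result of any evaluation other than $d(r,c_p)$ and $d(r,c'_p)$.*

(iv) *If $w(r,p)>0$ for some $p\ge t$, the nearest neighbors of $r$ in $\Pi_t$ are the targets $c_p$, $p\ge t$, that maximize $w(r,p)$. Otherwise, for $t\le N$, they are the other observers.*

(v) *For $0\le t<N$, iteration $t+1$ displaces only observers $r$ with $w(r,t)>0$.*

*Proof.* Let $D_0$ be the matrix obtained by putting $\eta=0$. Take orthonormal vectors $e_o$, one for each object $o$. Then $D_0$ is realized by placing each observer or target $o$ at $e_o/\sqrt2$, and each partner $c'_p$ at $e_{c_p}/\sqrt2+e_{c'_p}$. For any vector $z$ with coordinate sum zero,

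$$-z^TD_0z=\sum_r z_r^2+\sum_p\left((z_{c_p}+z_{c'_p})^2+2z_{c'_p}^2\right)\ge\tfrac12\|z\|^2 .$$

The entries of $D(w)-D_0$ are at most $2N\eta\le n^{-2}$ in absolute value. Hence $z^TD(w)z\le(1/n-1/2)\|z\|^2\le0$. A symmetric matrix with zero diagonal whose quadratic form is nonpositive on all such $z$ is a matrix of squared Euclidean distances (Schoenberg 1935). This proves (i).

Suppose that the pairs $h_p=\{c_p,c'_p\}$ are formed in the order $p=0,1,\dots,N-1$. We claim that every dissimilarity involving a pair exceeds 1. First let $\eta=0$. If $2a+\beta=1$, then (1) gives

$$d(h_p,x)-1\ \ge\ a\,(d(c_p,x)-1)+a\,(d(c'_p,x)-1).$$

The right side is at least $a$ when $x$ is a singleton, and consequently it is also positive when $x$ is an earlier pair. For the centroid methods, (1) gives $d(h_p,x)=d(c_p,x)+1/4\ge5/4$ when $x$ is a singleton, and $3/2$ when $x$ is a pair. In every case the margin above 1 is at least a positive constant depending only on the method. Each of these values comes from the input by at most two nested applications of (1), so restoring $\eta$ changes it by $O(n^{-2})$. The claim follows.

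Among singletons, the only dissimilarities below 1 are $d(r,r')$, the $d(r,c_p)$ with positive weight, and the $d(c_p,c'_p)$. Those of the last kind are the smallest, since $2N-p>N$, and they increase with $p$. Induction now gives (ii), and (iv) follows.

For a singleton $x$ we have $d(c_p,x)<d(c'_p,x)$, so that

$$d(h_p,x)=(a-\gamma)\,d(c_p,x)+(a+\gamma)\,d(c'_p,x)+\beta\,d(c_p,c'_p). \tag{2}$$

When $x$ is an observer, the terms containing $w$ cancel by the choice of $\lambda$. For other singletons no such terms occur. Dissimilarities between two pairs are computed from values already seen to be independent of $w$. Hence all dissimilarities in $\Pi_N$ are independent of $w$, and so is the rest of the run. This proves (iii).

Finally, consider $\Pi_t$ for $t<N$. For $p>t$, the objects $c_p$ and $c'_p$ are each other's only nearest neighbors. For $q<t$, the dissimilarities from $c_q$ and $c'_q$ to an observer are at most 1 and less than 2, respectively. To $c_t$ they are 1 and 2, and to $c'_t$ they are 2 and 3. By (2), every observer is strictly nearer to $h_q$ than $c_t$ and $c'_t$ are. So only observers can be displaced, and (v) follows from (iv). ●

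**Theorem 4.2** *Fix a standard method, and let $n$ be sufficiently large, $2\le\alpha\le n$ and $S\ge n\log n$. Suppose that a randomized updating algorithm with space $S$ delivers the $\alpha$-prefix correctly, with probability at least $2/3$, on every matrix of squared Euclidean distances. Then in the worst case it makes $\Omega(F(n,\alpha,S))$ evaluations before completing the $\alpha$-prefix.*

*Proof.* Draw $w$ from the distribution of Theorem 3.4 and run the algorithm on $D(w)$. For each fixed choice of its random bits, we obtain a deterministic program with space $S$ as follows. By Lemma 4.1(iii), the hierarchy can be built into the program, and each evaluation can be answered with at most one probe of $w$. The program names the cell $(r,p)$ whenever the algorithm names $c_p$ as the neighbor of $r$. By Lemma 4.1(iv), correct reports of the algorithm give correct reports of the program.

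The two conclusions of Theorem 3.4 hold with probability at least $1/2$, and the algorithm is correct with probability at least $2/3$. With probability at least $1/6$, all three events occur. In that case Lemma 4.1(v) shows that reports $0,\dots,N-1$ belong to the $\alpha$-prefix. They are therefore correct, and at least $c_0F(n,\alpha,S)$ evaluations are made in delivering them. ●

On squared Euclidean distances, the centroid recurrences give the squared distances between the points that represent the clusters. Theorem 4.2 therefore applies to the geometric model of Day and Edelsbrunner, with the Euclidean metric and $k=n-1$, provided that the points are accessed only by evaluations.

**Corollary 4.3** *There is a constant $c$ such that, for each standard method, $2\le\alpha\le n$ and $S\ge cn\log n$, the optimal worst-case number of evaluations for the $\alpha$-prefix is*

$$\Theta\!\left(n^2\Bigl(1+\frac{\log\alpha}{\log(S/n)}\Bigr)\right).$$

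*In particular, the whole run takes $\Theta(n^2\log n/\log\log n)$ evaluations in linear space, and it can be done with $O(n^2)$ evaluations if and only if $S\ge n^{1+\Omega(1)}$.*

*Proof.* Combine Theorems 2.3 and 4.2, noting that a constant factor in $S$ changes $F$ by at most a constant factor. ●

Single linkage must be excluded from the lower bound. For that method $h$ is a nearest neighbor of every displaced cluster, so $O(n^2)$ evaluations and linear space always suffice.

## 5. Conclusion

We have determined, up to constant factors, how many evaluations are needed to keep all nearest neighbors current in a given amount of space. Of the eight methods tabulated by Day and Edelsbrunner, single linkage is the only one for which $O(n^2)$ evaluations and linear space suffice on all inputs. For the other seven, the factor $\alpha$ in their linear-space bound can be replaced by $1+\log\alpha/\log\log n$, and by nothing asymptotically smaller, when cost is counted over the $\alpha$-prefix. In view of Chan's algorithm, maintaining $P$ in linear space is strictly harder than constructing the hierarchy it was introduced to find.

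Three questions remain.

The algorithm of section 2 uses the hierarchy in advance. If the agglomerations are revealed one at a time, the lower bound still holds, but we do not know whether it can be attained.

The inputs of section 4 may need dimension $n-1$, and we control their displacements only during the first $N\ge n/6$ iterations. It would be interesting to find the least dimension in which linear space forces more than $O(n^2)$ evaluations, and to know whether the bound persists for inputs on which every iteration displaces at most $\alpha$ clusters.

Finally, Day and Edelsbrunner ask how many nonoverlapping translates of a point-symmetric convex body can touch at least one of two touching translates without overlapping either. For the worst body, the volume argument of Hadwiger (1957) gives the answer. Let the two translates be $C=-C$ and $C+2z$, with $z$ on the boundary of $C$. All the translates lie in $3C\cup(3C+2z)$, and both parts of this union contain $2C+z$. The number is therefore at most $2\cdot3^k-2^k-2$. Unit cubes centered at the points of $\{-1,0,1\}^k\cup\{0,1,2\}^k$ attain it. Thus their general bound $2(3^k-2)$ on $\alpha$ can be improved only in lower-order terms. Our results do not decide their conjecture that the number is 18 for Euclidean balls in $R^3$.
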